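# Latency-Aware Contextual Bandits with Finite Memory: The Regret–Memory Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

When mean rewards are known, an ordinary contextual bandit can be played optimally with no memory. A latency-aware contextual bandit cannot, because the value of time depends on the unknown distribution of decision sets. We determine how much memory this requires. For policies with $m$ memory states, the minimax regret at time $T$ is
$$\max\{T/m,\ T^{3/4}m^{-1/4},\ \sqrt T\}$$
up to factors polylogarithmic in $m$. Existing worst-case analyses bound regret by the error in estimating the optimal average reward, and we show that this route cannot give a bound below $T/\sqrt m$. Our algorithm does better by using the incoming decision sets as a codebook for its own state. The matching lower bound holds with one arm per round, under the latency model of cryo-EM data collection.

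## 1 Introduction

In many sequential decision problems the scarce resource is time. A microscope that images a mediocre target now will reach fewer good targets later. Wei, Tewari and Cianfrocco (2024) model this by the latency-aware contextual bandit, in which the learner repeatedly receives a random decision set, selects arms from it, and pays for the selection in time. The optimal policy charges each action its latency times the optimal average reward $\Gamma^*$. Their COAF algorithm therefore summarizes the unknown distribution of decision sets by one running estimate of $\Gamma^*$.

We ask how small such a summary can be. To isolate the memory that latency makes necessary, we work in their oracle case, where the mean reward function is known. We count everything the learner carries between rounds. One might expect that acting well is as hard as estimating $\Gamma^*$, but it is polynomially easier. Our contributions are as follows.

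- **An upper bound.** We design the compressed-price arm filtering (CPAF) algorithm. With $m$ states, its regret is $\tilde O(T/m+T^{3/4}m^{-1/4}+\sqrt T)$ for arbitrary action spaces, latency functions and distributions. No margin or smoothness condition is needed.
- **A matching lower bound.** All three terms are necessary. Hence, for $\frac12\le\alpha<1$, regret $\tilde O(T^\alpha)$ requires and is attainable with $(\max\{1-\alpha,\,3-4\alpha\}+o(1))\log_2T$ bits.
- **A separation of acting from estimating.** Earning within $\varepsilon$ of $\Gamma^*$ in the long run takes $\tilde\Theta(1/\varepsilon)$ states. Estimating $\Gamma^*$ within $\varepsilon$ takes $\Omega(1/\varepsilon^2)$ states, which is twice as many bits.

## 2 Related Works

Learning to maximize reward per unit time from IID contexts goes back at least to György et al. (2007). For known rewards, Neely (2021) obtains regret of order $\sqrt T$ by stochastic approximation and proves a matching lower bound. Boursier et al. (2021) obtain the same order for accept-or-reject decisions by solving the empirical Bellman equation. Wei et al. (2024) treat subsets of arms and unknown rewards. These algorithms keep either the data or a real number together with a step-size counter, and the counter alone takes order $T$ values. We know of no earlier bounds in terms of the number of states.

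Inference with time-invariant finite memory was developed by Hellman and Cover (1970) and applied to a two-armed bandit by Cover and Hellman (1970). Berg et al. (2024) survey the area. Leighton and Rivest (1986) show that the best mean squared error for estimating a coin's bias with $m$ states is $\Theta(1/m)$. The closest regret result is due to Lu and Lu (2011). For online decisions between two fixed actions, they obtain $O(m+(T/m)\log m)$ and $\Omega(T/m)$. Lyu and Huang (2026) study memory in Lipschitz bandits, in a model where timing information is free.

We borrow several tools:

- asymmetric numeral systems (Duda, 2013);
- shifted rounding, which makes estimates repeatable (Saks and Zhou, 1999; Impagliazzo et al., 2022);
- multilevel telescoping (Giles, 2008);
- Poisson coins (Beskos et al., 2006);
- the Markov chain tree theorem, as used by Leighton and Rivest, and entrywise perturbation of stationary laws (O'Cinneide, 1993).

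The new ingredients are a test in which a counter and a compressed threshold share the same bits, and a lower bound that limits how many states can act well and accumulate evidence at the same time.

## 3 Problem Settings

### 3.1 Latency-Aware Contextual Bandits with Finite Memory

Decision sets $C_1,C_2,\dots$ are drawn IID from an unknown distribution $P$. A decision set $C$ consists of arm features $x_i$, a nonempty family $\mathbb A$ of subsets of arms, and a latency function $l$ on $\mathbb A$. Selecting $A\in\mathbb A$ takes time $l(A)$ and earns mean reward $r(A)=\sum_{i\in A}\psi_*(x_i)$. The function $\psi_*$ is known and takes values in $[-1,1]$.

**Assumption 1 (Boundedness).** Every decision set has at most $n_{\max}$ arms, and all latencies lie in $[l_{\min},l_{\max}]$, where $l_{\min}>0$.

Constants may depend on these three bounds. We write $\kappa=l_{\max}/l_{\min}$ and $\Gamma_{\max}=n_{\max}/l_{\min}$.

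**Definition 1.** An *$m$-state policy* consists of a set of at most $m$ states, an initial distribution, and two randomized rules. The first chooses $A_j$ from the current state $S_j$ and from $C_j$. The second chooses $S_{j+1}$ from $S_j$, $C_j$, $A_j$ and the rewards observed in round $j$. The rules may depend on $\psi_*$, $m$, $T$ and the bounds in Assumption 1, but not on $P$ or $j$.

This is the Hellman–Cover model. Fresh randomness and computation within a round are free. Any counter or random seed that is kept must be part of the state.

### 3.2 Relationship with Existing Works

**Contextual bandits and semi-bandits.** If all latencies are equal, maximizing $r(A)$ is optimal and one state suffices.

**Renewal optimization.** With $\psi_*$ known, a decision set is a menu of pairs (latency, reward). This is the setting of Neely (2021) with finite menus.

**Two fixed actions.** Lu and Lu (2011) obtain regret $\tilde O(\sqrt T)$ with $\sqrt T$ states. In our problem, that much memory forces regret $\Omega(T^{5/8})$, even with two actions per round.

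### 3.3 Cryo-EM Data Collection

Wei et al. (2024) model a microscope by the latency $l(A)=t+T_{\rm mov}\mathbf 1\{A\ne\emptyset\}+T_{\rm exp}|A|$. Our lower bounds use its simplest case, which we call a *screening instance*. Each round offers one hole of quality $X\in[0,1]$, with $\psi_*(x)=x$ and no noise. The hole can be skipped in time $1$ or imaged in time $2$. The instance is specified by the law of $X$.

## 4 Maximization of Average Reward with Finite Memory

### 4.1 The Loss of a Price

Let $g_C(\Gamma,A)=l(A)\Gamma-r(A)$. By Theorem 1 of Wei et al. (2024), the optimal average reward $\Gamma^*\in[-\Gamma_{\max},\Gamma_{\max}]$ is the unique solution of
$$\mathbb E\min_{A\in\mathbb A}g_C(\Gamma,A)=0.\tag{1}$$

We rescale rates to the unit interval. A *price* $\gamma\in[0,1]$ stands for the rate $\Gamma(\gamma)=(2\gamma-1)\Gamma_{\max}$, and $\gamma^*$ stands for $\Gamma^*$. Let $A_C(\gamma)$ be a minimizer of $g_C(\Gamma(\gamma),\cdot)$ with the smallest latency. Define
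$$h_C(\gamma)=\frac{g_C(\Gamma(\gamma),A_C(\gamma))}{2\Gamma_{\max}l_{\max}},\qquad \ell_C(\gamma)=\frac{l(A_C(\gamma))}{l_{\max}},\qquad \mathcal L(\gamma)=\frac{\mathbb E\,g_C(\Gamma^*,A_C(\gamma))}{2\Gamma_{\max}l_{\max}}.$$

The function $h_C$ is concave, with nonincreasing right slope $\ell_C\in[1/\kappa,1]$. Since $h_C(0)\in[-1,0]$, we have $|h_C|\le1$ on $[0,1]$. Write $h=\mathbb Eh_C$ and $\ell=\mathbb E\ell_C$, so that $h(\gamma^*)=0$. The quantity $\mathcal L(\gamma)$ is the loss per round from using price $\gamma$.

From one decision set and an independent uniform $U\in[0,1]$, the learner can compute the *breakpoint*
$$Y=\inf\big(\{\gamma\in[0,1]:\ell_C(\gamma)\le U\}\cup\{1\}\big).$$

**Lemma 1.** For every price $\gamma$,
$$\mathcal L(\gamma)\le|\gamma-\gamma^*|\cdot\mathbb P\big(\min\{\gamma,\gamma^*\}\le Y\le\max\{\gamma,\gamma^*\}\big).$$

*Proof.* We have $\mathcal L(\gamma)=h(\gamma)+\ell(\gamma)(\gamma^*-\gamma)$, and concavity gives $h(\gamma)\le\ell(\gamma^*)(\gamma-\gamma^*)$. Thus $\mathcal L(\gamma)\le(\gamma-\gamma^*)(\ell(\gamma^*)-\ell(\gamma))$, an inequality also used by Neely (2021). For $\gamma'\le\gamma''$, the event $\ell_C(\gamma'')\le U<\ell_C(\gamma')$ has probability $\ell(\gamma')-\ell(\gamma'')$ and implies $Y\in[\gamma',\gamma'']$. ∎

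**Remark 1.** A precise price is needed only where breakpoints are frequent. A value that occurs frequently in the data has a short code relative to the data. CPAF rests on this coincidence.

### 4.2 Algorithm Regret

Let $j(T)$ be the number of rounds completed by time $T$. The regret is
$$R_T=T\Gamma^*-\mathbb E\sum_{j\le j(T)}r_j(A_j).$$
The *loss of a state* $s$ is $\Lambda(s)=\mathbb E\,g_C(\Gamma^*,A)$, where $A$ is the action chosen in state $s$. It is nonnegative by (1).

**Lemma 2.** With $n_-=\lfloor T/l_{\max}\rfloor+1$ and $n_+=\lfloor T/l_{\min}\rfloor+1$,
$$\sum_{j\le n_-}\mathbb E\Lambda(S_j)-n_{\max}(1+\kappa)\ \le\ R_T\ \le\ \sum_{j\le n_+}\mathbb E\Lambda(S_j)+n_{\max}(1+\kappa).$$

*Proof.* The index $j(T)+1$ lies in $[n_-,n_+]$, and the event $\{j\le j(T)+1\}$ is determined before round $j$. Hence $\sum_{j\le j(T)+1}g_{C_j}(\Gamma^*,A_j)$ has the same expectation as $\sum_{j\le j(T)+1}\Lambda(S_j)$. The former sum differs from $T\Gamma^*-\sum_{j\le j(T)}r_j(A_j)$ by at most $l_{\max}\Gamma_{\max}+n_{\max}$. ∎

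Define
$$\Phi(T,m)=\max\{T/m,\ T^{3/4}m^{-1/4},\ \sqrt T\}.$$

**Theorem 3.** For every $T\ge8$ and every $m$-state policy, there is a screening instance with
$$R_T\ge2^{-16}\Phi(T,m)-3.$$
There is also a screening instance on which every state has loss at least $2^{-14}/m$.

**Remark 2.** In our hard instances, only about $m\delta$ states can have loss below order $\delta$. To resolve a difference $\varepsilon$ in $\Gamma^*$, the policy needs either about $1/\varepsilon$ such states or about $1/\varepsilon^2$ rounds in other states. Taking $\delta\asymp1/(m\varepsilon)$ leaves a choice between regret $\varepsilon T$ and regret $1/(m\varepsilon^3)$. Balancing the two gives the middle term of $\Phi$.

The analysis of COAF bounds regret by $l_{\max}\sum_j|\Gamma_j-\Gamma^*|$, where $\Gamma_j$ is the running estimate. The next result adapts the argument of Leighton and Rivest (1986). It shows that no guarantee obtained this way can be better than $T/\sqrt m$.

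**Proposition 4.** For every $n\ge5$, every $m$-state policy and every real function $\hat\Gamma$ of the state, there is a screening instance with
$$\sum_{j\le n}\mathbb E|\hat\Gamma(S_j)-\Gamma^*|\ge2^{-11}n/\sqrt m.$$

Both results are proved in Appendix B. For $m=T^\alpha$ with $0<\alpha<1$, the rate $\Phi(T,m)$ is polynomially smaller than $T/\sqrt m$.

## 5 Compressed-Price Arm Filtering Algorithm

To compare a $k$-bit price with $\gamma^*$, one would normally store the price and run a random walk with about $2^k$ positions. This takes about $4^k$ states. CPAF avoids the product in two steps. It first compresses the price, using the distribution of breakpoints as the code. It then arranges for the walk to need the first $i$ bits of the price at only a fraction $2^{-i}$ of its positions, and decodes them only there.

### 5.1 Algorithm Framework

The parameters are integers $0\le a\le J$ with $J\ge1$. Let $H=\lceil KJ^5\rceil$, where $K$ is a sufficiently large constant depending on $\kappa$. Every draw of a quantity that depends on $C$ uses the decision set of a new round.

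**Algorithm 1: CPAF$(a,J)$**

Keep an *active price* $\bar\gamma$, initially $0$. In every round, select $A_C(\bar\gamma)$. Meanwhile:

1. For $b=1,\dots,a$, run Search$(b)$ and then set $\bar\gamma$ to its output.
2. Run Search$(J)$, set $\bar\gamma$ to its output, and keep it forever.

**Search$(b)$.** Set $\gamma=0$. For $k=1,\dots,b$, with $u=2^{-k}$ and $\eta=2^{k-b}$:

1. *Mass test.* Draw $H/\eta$ breakpoints. If fewer than $H$ lie in $[\gamma-4u,\gamma+4u]$, return $\gamma$.
2. Repeat twice: call Compare$(k,\eta,\gamma)$, which hands back $\gamma$ and a sign $\sigma$, and replace $\gamma$ by $\gamma+\sigma u$ if this lies in $[0,1)$.

After level $b$, return $\gamma$.

Search keeps no copy of $\gamma$ while Compare is running. Compare is built from three components.

**Estimates.** Let $v$ be the $k$-bit expansion of $2^k\gamma$, most significant bit first. Let $v_i$ be its prefix of length $i$, and let $\gamma_i=2^{-i}\lfloor2^i\gamma\rfloor$ be the price that $v_i$ represents. Define the random $k$-bit string
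$$Z=(\lfloor2^kY\rfloor+O)\bmod2^k,$$
where $O$ is independent and uniform on $\{-5,\dots,5\}$. Let $p(w)$ be the probability that $Z$ has prefix $w$, and put $q(w)=p(w0)/p(w)$. An *estimate at $w$* draws copies of $Z$ until $H$ of them have prefix $w$. It returns the fraction $\hat q$ of these that continue with $0$.

**Push and pop.** The price is held as a pair $(w,z)$, where $w$ is a prefix and the integer $z\ge0$ encodes the remaining bits. Given a shift $\phi\in[0,1)$ and a fresh estimate $\hat q$ at $w$, set
$$F=J+2,\qquad f_0=1+\lfloor J\hat q+\phi\rfloor,\qquad f_1=F-f_0.$$
Both weights are positive integers. For a bit $\beta$, define
$$\text{push}:\ (w\beta,z)\mapsto\big(w,\ F\lfloor z/f_\beta\rfloor+\beta f_0+(z\bmod f_\beta)\big),$$
$$\text{pop}:\ (w,z)\mapsto\big(w\beta,\ f_\beta\lfloor z/F\rfloor+(z\bmod F)-\beta f_0\big),\quad\text{where }\beta=\mathbf 1\{z\bmod F\ge f_0\}.$$
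These are the coding steps of Duda (2013). They are mutually inverse when they use the same weights. The weights are discarded after each use.

**Types.** An integer $t$ has *type* $i\in\{1,\dots,k\}$ if $t\equiv2^{i-1}\pmod{2^i}$, and type $0$ if $2^k$ divides $t$. Define
$$\xi_0=0,\qquad\xi_1=-2h_C(\gamma_1),\qquad\xi_i=-2^i\big(h_C(\gamma_i)-h_C(\gamma_{i-1})\big)\quad(2\le i\le k).$$
Each $\xi_i$ can be computed from $C$ and $v_i$. Moreover,
$$|\xi_i|\le2,\qquad\sum_{i=1}^k2^{-i}\,\mathbb E\xi_i=-h(\gamma).\tag{2}$$

**Algorithm 2: Compare$(k,\eta,\gamma)$**

1. For $\phi=0,\frac1{J+1},\dots,\frac J{J+1}$ in turn, make an estimate at each of $v_0,\dots,v_{k-1}$. Keep the first $\phi$ for which every $J\hat q+\phi$ is at distance at least $\frac3{8(J+1)}$ from the integers.
2. Starting from $(v,0)$, push $k$ times.
3. Set $t=0$ and $N=2^kH$. While $|t|<N$, let $i$ be the type of $t$ and do the following.
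   - Pop $i$ times, then toss a fair coin.
   - On tails, choose the move $-1$ with probability $e^{-1/2}$, and $0$ otherwise.
   - On heads, run a Poisson$(1)$ number of trials. Each draws $\xi_i$ and succeeds with probability $\frac12+\frac{\xi_i}{4J}$. Choose the move $+1$ if all succeed, and $0$ otherwise.
   - Push $i$ times, add the move to $t$, and wait one round.
4. Replace $t$ by its sign $\sigma$. Pop $k$ times, and return the decoded price and $\sigma$.

If no shift is kept, or a Poisson count exceeds $H$, or $z$ would exceed $500J^2/\eta$, the policy enters an absorbing state with active price $0$. All registers are therefore bounded on every input.

### 5.2 Worst-case Regret Analysis for CPAF

Here and in Appendix C, $\tilde O$ hides a constant times a fixed power of $J$. Let $\zeta=2^{-J}/(6J^2)$.

**Lemma 5.** Let $1\le k\le J$ and $\eta\in\{1,\frac12,\dots,2^{-J}\}$, and let $\gamma\in[0,1)$ be a multiple of $2^{-k}$. Compare$(k,\eta,\gamma)$ uses $\tilde O(2^k/\eta)$ states, including the storage of $\gamma$. If $\mathbb P(Z=2^k\gamma)\ge\eta/22$, then with probability at least $1-\zeta$:

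- it stops within $\tilde O(4^k/\eta)$ rounds and returns $\gamma$ unchanged;
- $\sigma=\operatorname{sign}(\gamma^*-\gamma)$ whenever $|\gamma^*-\gamma|\ge2^{-k}$.

**Lemma 6.** For $1\le b\le J$, Search$(b)$ uses $\tilde O(2^b)$ states. With probability at least $1-3b\zeta$, it returns within $\tilde O(4^b)$ rounds a multiple $\gamma$ of $2^{-b}$ with $\mathcal L(\gamma)\le8\cdot2^{-b}$.

**Theorem 7.** CPAF$(a,J)$ uses $\tilde O(2^{a+J})$ states. For every $P$ satisfying Assumption 1 and every $T>0$,
$$R_T\le\tilde O(2^{2J-a})+O(T2^{-J}).$$

Let $R^*(T,m)=\sup_{\psi_*}\inf_\pi\sup_PR_T$, where $\pi$ ranges over $m$-state policies. Theorems 3 and 7 give the main result.

**Corollary 8.** Suppose $l_{\max}\ge2l_{\min}$. There are constants $c_1,c_2,c_3,T_0>0$ such that, for all $T\ge T_0$ and $m\ge1$,
$$c_1\Phi(T,m)\ \le\ R^*(T,m)\ \le\ c_2\log^{c_3}\!\big(2\min\{m,T\}\big)\,\Phi(T,m).$$
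The minimax gap between $\Gamma^*$ and the long-run average reward of an $m$-state policy is $1/m$, up to factors polylogarithmic in $m$.

**Remark 3.** When $m\le T^{1/3}$, the tuned algorithm has $a=0$. It devotes all its memory to the search and does not need to know $T$. For larger $m$, part of the memory holds a coarse price with which to act during the search. The condition $l_{\max}\ge2l_{\min}$ is used only for the lower bound.

## 6 Conclusion

We determined, up to logarithmic factors, the regret attainable at every memory size in latency-aware contextual bandits with known mean rewards. There are three regimes, with transitions at $T^{1/3}$ and $T$ states. In the long run, a learner can nearly earn the optimal average reward with half the bits it would need to report that reward.

The logarithmic factors in CPAF are large, so it establishes what is possible and is not proposed as a practical replacement for COAF. The lower bound also holds when $\psi_*$ must be learned. The matching upper bound in that case remains open, as does the trade-off when the round index is available for free.

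## Appendix A: Supporting Lemmas for Finite-State Policies

Fix a policy, a screening instance and an integer $n\ge5$. The states form a Markov chain with some transition matrix $Q$ and initial law $\mu$. Let $\tau$ be an independent geometric variable on $\{1,2,\dots\}$ with parameter $4/n$. Then
$$\mathbb P(\tau=j)\le4/n,\qquad\mathbb P(\tau>n)\le e^{-4}.\tag{3}$$

The law $\omega$ of $S_\tau$ is stationary for
$$\tilde Q(s,s')=(1-\tfrac4n)Q(s,s')+\tfrac4n\mu(s').$$
After deleting the states unreachable from $\mu$, this chain is irreducible. We only compare mutually absolutely continuous laws of $X$, so the same states are deleted in each case.

The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that the stationary law of a finite irreducible chain satisfies
$$\omega(s)\ \propto\ \sum_{\mathcal T}\ \prod_{(s',s'')\in\mathcal T}\tilde Q(s',s''),\tag{4}$$
where $\mathcal T$ ranges over spanning trees directed toward $s$. In such a tree, each state other than $s$ has exactly one outgoing edge.

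Below, $P_+$ and $P_-$ are two laws of $X$, with corresponding laws $\omega_\pm$ and expectations $\mathbb E_\pm$.

**Lemma 9.** If $\mathrm{TV}(\omega_+,\omega_-)\le1/3$, then every function $f$ from states to $[0,1]$ satisfies
$$\sum_{j\le n}\big(\mathbb E_+f(S_j)+\mathbb E_-[1-f(S_j)]\big)\ge n/8.$$

*Proof.* We have $\mathbb E_+f(S_\tau)+\mathbb E_-[1-f(S_\tau)]\ge2/3$. By (3), the displayed sum times $4/n$ is at least $2/3-2e^{-4}>1/2$. ∎

**Lemma 10.** Suppose $e^{-\chi}\le dP_+/dP_-\le e^\chi$. For any set $G$ of states, let $V=\mathbb E_+\#\{j\le n:S_j\notin G\}$. Then
$$\mathrm{TV}(\omega_+,\omega_-)\le2\chi|G|+\sqrt{V\,\mathrm{KL}(P_+\|P_-)/2}+e^{-4}.$$

*Proof.* Consider a hybrid process in which $X_j$ is drawn from $P_+$ when $S_j\in G$, and from $P_-$ otherwise. Let $\omega_0$ be its law of $S_\tau$.

By the chain rule, the KL divergence between the first $n$ rounds under $P_+$ and under the hybrid is $V\,\mathrm{KL}(P_+\|P_-)$. Pinsker's inequality and (3) bound $\mathrm{TV}(\omega_+,\omega_0)$ by the last two terms.

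The matrices $\tilde Q$ of the hybrid and of $P_-$ differ only in the rows indexed by $G$, and there by entrywise factors in $[e^{-\chi},e^\chi]$. Each tree weight in (4) thus changes by a factor in $[e^{-\chi|G|},e^{\chi|G|}]$. After normalization, $\omega_0\ge e^{-2\chi|G|}\omega_-$, so $\mathrm{TV}(\omega_0,\omega_-)\le2\chi|G|$. ∎

## Appendix B: Lower Bounds

For a screening instance, equation (1) reads $\mathbb E(X-\Gamma^*)_+=\Gamma^*$. Let $\pi_s(x)$ be the probability of imaging a hole of quality $x$ in state $s$. Subtracting (1) from the definition of $\Lambda$ gives
$$\Lambda(s)=\mathbb E\big[(X-\Gamma^*)_+(1-\pi_s(X))+(\Gamma^*-X)_+\pi_s(X)\big].\tag{5}$$

### B.1 Proof of Theorem 3

Let $n=\lfloor T/2\rfloor+1$. By Lemma 2, it suffices to find an instance whose *total loss* $\sum_{j\le n}\mathbb E\Lambda(S_j)$ is at least $2^{-15}\Phi(n,m)$.

**Step 1: The instances.** Take $\rho\in[\frac1{16},\frac18]$, $0<\delta\le2^{-8}$ and $0<\varepsilon\le\delta/2$. Let $\nu$ be the measure consisting of an atom of mass $1/4$ at $\rho$ and the density
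$$\frac{\delta}{8(x-\rho)^2}\quad\text{on}\quad\delta\le|x-\rho|\le\frac1{16}.$$
The density has mass at most $1/8$ on each side of $\rho$. Put
$$\Gamma_\pm=\rho\pm\varepsilon,\qquad B_\pm=\int(x-\Gamma_\pm)_+\,d\nu,\qquad q_\pm=\frac{\Gamma_\pm-B_\pm}{1-\Gamma_\pm}.$$
Let $P_\pm$ consist of $\nu$, an atom of mass $q_\pm$ at $1$, and the remaining mass at $0$. Then $\Gamma_\pm$ solves (1) under $P_\pm$.

We have $0.06\le\Gamma_\pm\le0.127$ and $0\le B_\pm\le\frac\varepsilon4+\frac18(\frac1{16}+\varepsilon)<0.01$. Hence $q_\pm\in[0.05,0.15]$, and the mass at $0$ is at least $0.35$. Also $0\le B_--B_+\le\varepsilon$, and
$$(q_+-q_-)(1-\Gamma_+)=2\varepsilon+(B_--B_+)+2\varepsilon q_-.$$
Therefore $|q_+-q_-|\le4\varepsilon$. The two laws differ only at $0$ and $1$, so we may take $\chi=80\varepsilon$. Bounding KL by the chi-squared divergence gives $\mathrm{KL}(P_+\|P_-)\le16\varepsilon^2(20+3)\le400\varepsilon^2$.

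**Step 2: Few states act well.** Define
$$D_\rho(s)=\int_\delta^{1/16}\frac{\delta}{16y}\big[1-\pi_s(\rho+y)+\pi_s(\rho-y)\big]\,dy,\qquad G_\rho=\{s:D_\rho(s)<\delta/64\}.$$
If $|x-\rho|\ge\delta$, then $x$ lies on the same side of $\Gamma_\pm$ as of $\rho$, and $|x-\Gamma_\pm|\ge|x-\rho|/2$. By (5), $\Lambda(s)\ge D_\rho(s)$ under both instances.

Let $\rho<\rho'$ lie in $[\frac1{16},\frac18]$, with $\Delta=\rho'-\rho\ge4\delta$. On $[\rho+\delta,\rho'-\delta]$, skipping is charged in $D_\rho$ and imaging is charged in $D_{\rho'}$, each with weight at least $\delta/(16\Delta)$. Thus
$$D_\rho(s)+D_{\rho'}(s)\ge\frac{\delta}{16\Delta}(\Delta-2\delta)\ge\frac\delta{32},$$
and $G_\rho$ and $G_{\rho'}$ are disjoint. A grid of spacing $4\delta$ in $[\frac1{16},\frac18]$ has more than $1/(64\delta)$ points. So for each $\delta$ we can choose $\rho$ with
$$|G_\rho|<64m\delta.\tag{6}$$

**Step 3: The cost of not distinguishing.** Suppose a set $G$ satisfies
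$$\varepsilon|G|\le10^{-3}\quad\text{and}\quad\varepsilon^2V\le10^{-4}.\tag{7}$$
Lemma 10 gives $\mathrm{TV}(\omega_+,\omega_-)\le0.16+\sqrt{0.02}+e^{-4}<1/3$. By (5), the atom at $\rho$ contributes $\frac\varepsilon4\pi_s(\rho)$ to $\Lambda(s)$ under $P_+$, and $\frac\varepsilon4(1-\pi_s(\rho))$ under $P_-$. Lemma 9 with $f(s)=\pi_s(\rho)$ shows that one of the two instances has total loss at least $\varepsilon n/64$.

**Step 4: The three terms.**

*The term $n/m$.* Take $\delta=2^{-8}/m$ and $\varepsilon=\delta/2$. By (6), $G_\rho$ is empty, so every state has loss at least $2^{-14}/m$. This also proves the second claim of the theorem.

*The term $\sqrt n$.* Take $\delta=2^{-8}$, $\varepsilon=2^{-9}n^{-1/2}$ and $G=\emptyset$. Then $V=n$ and (7) holds, so some instance has total loss at least $2^{-15}\sqrt n$.

*The term $n^{3/4}m^{-1/4}$.* This term is dominated by one of the others unless $n^{1/3}\le m\le n$. In that range take
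$$\delta=2^{-8}n^{1/4}m^{-3/4},\qquad\varepsilon=2^{-9}(mn)^{-1/4},\qquad G=G_\rho.$$
The two bounds on $m$ give $\delta\le2^{-8}$ and $\varepsilon\le\delta/2$. By (6), $\varepsilon|G|\le2^{-11}$.

If $\varepsilon^2V\le10^{-4}$, Step 3 gives total loss at least $2^{-15}n^{3/4}m^{-1/4}$. Otherwise, Step 2 shows that the total loss under $P_+$ is at least
$$\frac{V\delta}{64}\ge\frac{10^{-4}\delta}{64\varepsilon^2}=16\cdot10^{-4}\,n^{3/4}m^{-1/4}.\qquad∎$$

### B.2 Proof of Proposition 4

For $\theta\in[0,1]$, let $X$ be Bernoulli with mean $q=e^\theta/(1+e^\theta)$. Then $\Gamma^*=e^\theta/(1+2e^\theta)$, whose derivative in $\theta$ is at least $1/16$.

Every entry of $\tilde Q$ is a nonnegative combination of $q$ and $1-q$, with coefficients independent of $\theta$. By (4), $\omega$ is the first marginal of a law on pairs $(s,i)$, $0\le i<m$, with probabilities proportional to $c_{s,i}e^{i\theta}$ for fixed $c_{s,i}\ge0$. Let $M(\theta)\in[0,m]$ be the mean of $i$. The two KL divergences between the joint laws at $\theta$ and $\theta'$ sum to $(\theta'-\theta)(M(\theta')-M(\theta))$.

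Divide $[0,1]$ into $d=\lceil3\sqrt m\rceil$ equal intervals. For the endpoints of one of them, this sum is at most $m/d^2\le1/9$. By Pinsker's inequality, the corresponding instances $P_\pm$ satisfy the hypothesis of Lemma 9. Their optimal rates $\Gamma_\pm$ differ by at least $1/(16d)$.

Let $f(s)$ indicate that $\hat\Gamma(s)$ is at least as close to $\Gamma_-$ as to $\Gamma_+$. The estimation error is at least $1/(32d)$ when $f=1$ under $P_+$, and when $f=0$ under $P_-$. So one instance has total error at least $n/(512d)\ge2^{-11}n/\sqrt m$. ∎

## Appendix C: Regret Analysis for CPAF

### C.1 Proof of Lemma 5

**Step 1: Counting states.** The register $z$ has $\tilde O(1/\eta)$ values. Outside line 3 of Algorithm 2, no position $t$ is stored and there are fewer than $2^{k+1}$ prefixes.

Within line 3, the prefix has length at most the type of $t$. There are $2N/2^i$ positions of type $i\ge1$, each with fewer than $2^{i+1}$ prefixes. There are $2H+1$ positions of type $0$, each with the empty prefix. The number of pairs $(t,w)$ is therefore at most
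$$4Nk+2H+1=\tilde O(2^k).$$

The remaining registers hold the shift, loop indices, the two counters of an estimate, the Poisson counter, the pending move and the current instruction. Together they have $\tilde O(1)$ values. The total is $\tilde O(2^k/\eta)$.

**Step 2: The weights are repeatable.** By hypothesis, $p(v_i)\ge\eta/22$ for every $i$. Call an estimate at $v_i$ *good* if it takes at most $44H/\eta$ rounds and
$$|J\hat q-Jq(v_i)|\le\frac1{8(J+1)}.$$
By the Chernoff and Hoeffding bounds, conditionally on the past, it fails to be good with probability at most $e^{-H/4}+2e^{-H/(128J^4)}\le3e^{-KJ/128}$. A *fault* is an estimate that is not good or a Poisson count above $H$. In this step and the next, suppose no fault has occurred.

For each $i<k$, at most one of the $J+1$ shifts puts $Jq(v_i)+\phi$ at distance less than $\frac1{2(J+1)}$ from the integers. Since $k\le J$, some shift avoids this for all $i$. That shift passes the check in line 1, so a shift is kept.

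For whichever shift is kept, all true distances are at least $\frac1{4(J+1)}$. Every later good estimate at $v_i$ therefore gives the same weight $f_0=1+\lfloor Jq(v_i)+\phi\rfloor$. Pushes and pops are then exact inverses. The stored pair is always one of the pairs $(v_i,z_i)$ produced in line 2, and line 4 recovers $\gamma$.

**Step 3: The code is short.** At a prefix $w$ of $v$, we have $Jq(w)<f_0<Jq(w)+2$. Hence $f_\beta\ge Jp(w\beta)/p(w)$ for both values of $\beta$. A push gives $z_{i-1}\le Fz_i/f_\beta+F$, so
$$\frac{z_{i-1}}{p(v_{i-1})}\le\Big(1+\frac2J\Big)\frac{z_i}{p(v_i)}+\frac{22F}\eta.$$
Since $z_k=0$ and $k\le J$, we get $z_i\le22e^2JF/\eta\le500J^2/\eta$. The register does not overflow.

**Step 4: The law of the walk.** Let $i(t)$ be the type of $t$, and put $\lambda_i=\mathbb E\xi_i/(4J)$. A Poisson$(1)$ number of independent trials with success probability $\frac12+\lambda_i$ all succeed with probability $e^{-1/2+\lambda_i}$.

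The move is chosen after the pops, using fresh randomness and fresh decision sets. Up to the first fault, the walk therefore coincides with a Markov chain whose up and down probabilities at $t$ are
$$\tfrac12e^{-1/2+\lambda_{i(t)}}\quad\text{and}\quad\tfrac12e^{-1/2}.$$
For the analysis, continue this chain after a fault with independent auxiliary samples. This includes completing the trials of an oversized Poisson count.

Define $\varrho_{-N},\dots,\varrho_{N-1}>0$ by $\varrho_0=1$ and $\varrho_t/\varrho_{t-1}=e^{-\lambda_{i(t)}}$. Then $t\mapsto\sum_{t'<t}\varrho_{t'}$ is harmonic for the chain.

Among any $d$ consecutive integers, the number of type $i\ge1$ differs from $d2^{-i}$ by at most one. Put $\theta=-h(\gamma)/(4J)$. By (2), for $t'\le t$,
$$\big|\log(\varrho_t/\varrho_{t'})+\theta(t-t')\big|\le\sum_{i=1}^k|\lambda_i|\le\frac12.\tag{8}$$
So the walk behaves as if it had a constant bias proportional to $-h(\gamma)$, although most positions see only a few bits of $\gamma$.

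**Step 5: The exit side.** Suppose $\gamma^*\ge\gamma+2^{-k}$. The slope of $h$ is at least $1/\kappa$, so $\theta N\ge H/(4J\kappa)$. By optional stopping and (8), the chain exits at $-N$ with probability
$$\frac{\sum_{t=0}^{N-1}\varrho_t}{\sum_{t=-N}^{N-1}\varrho_t}\le\max_{0\le t<N}\frac{\varrho_t}{\varrho_{t-N}}\le e^{1/2-H/(4J\kappa)}.$$
The case $\gamma^*\le\gamma-2^{-k}$ is symmetric.

**Step 6: The exit time.** Suppose $\theta\ge0$. From $t$, the probability of stepping up and then reaching $N$ before returning to $t$ is at least
$$\frac1{2e}\cdot\frac{\varrho_t}{\sum_{t'=t}^{N-1}\varrho_{t'}}\ge\frac1{2e}\cdot\frac{e^{-1/2}}{2N}\ge\frac1{18N}.$$
If $\theta<0$, the same bound holds for stepping down and reaching $-N$.

The expected number of steps taken from each position is thus at most $18N$. The expected exit time from any starting point is at most $36N^2$. Applying Markov's inequality to $H$ successive blocks, the chain takes more than $72N^2H$ steps with probability at most $2^{-H}$.

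**Step 7: Conclusion.** A run with at most $72N^2H$ steps makes at most $150J^2N^2H\le150J^24^JH^3$ estimates, and no more Poisson draws than that. A Poisson count exceeds $H$ with probability at most $e2^{-H}$. The probability of a long walk, a fault or a wrong exit is therefore at most
$$2^{-H}+150J^24^JH^3\big(3e^{-KJ/128}+e2^{-H}\big)+e^{1/2-H/(4J\kappa)}.$$
For $K$ large enough in terms of $\kappa$, this is at most $\zeta$ for all $J\ge1$.

Outside this event, each estimate takes at most $44H/\eta$ rounds and each step takes at most $H+1$ further rounds. The total is $\tilde O(4^k/\eta)$. ∎

### C.2 Proof of Lemma 6

**Step 1: States.** At level $k$, the mass test stores $\gamma$, a counter up to $H/\eta$, and a count of hits capped at $H$. Both this test and Compare use $\tilde O(2^k/\eta)=\tilde O(2^b)$ states. There are at most $J$ levels.

**Step 2: The mass test.** Let $W=[\gamma-4u,\gamma+4u]$. By Chernoff bounds, except with probability $e^{-H/6}\le\zeta$, Search returns at this test only if $\mathbb P(Y\in W)\le2\eta$, and continues only if $\mathbb P(Y\in W)\ge\eta/2$.

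If it continues, both calls to Compare use prices $\gamma'$ within $u$ of $\gamma$. On the event $Y\in W$, we have $|\lfloor2^kY\rfloor-2^k\gamma'|\le5$. Hence
$$\mathbb P(Z=2^k\gamma')\ge\mathbb P(Y\in W)/11\ge\eta/22,$$
and Lemma 5 applies. All tests and comparisons thus succeed with probability at least $1-3b\zeta$. On this event, the number of rounds is $\sum_{k\le b}\tilde O(4^k2^{b-k})=\tilde O(4^b)$.

**Step 3: The loss.** On the same event, we claim that $|\gamma-\gamma^*|\le4u$ at the start of each level. This is trivial for $k=1$.

If the distance exceeds $u$, an update moves $\gamma$ toward $\gamma^*$, stays in $[0,1)$, and reduces the distance by $u$. Otherwise the new distance is at most $2u$. Two updates therefore take a distance of at most $4u$ to one of at most $2u$, which proves the claim for the next level.

If Search returns at a mass test, then $\gamma^*\in W$, and Lemma 1 gives $\mathcal L(\gamma)\le4u\cdot2\eta=8\cdot2^{-b}$. If it completes level $b$, Lemma 1 gives $\mathcal L(\gamma)\le|\gamma-\gamma^*|\le2\cdot2^{-b}$. ∎

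### C.3 Proof of Theorem 7

During a search, the active price is a multiple of $2^{-a}$ in $[0,1)$, and the search has $\tilde O(2^J)$ states. There are at most $J+1$ searches. Afterward, only a multiple of $2^{-J}$ is stored. The total is $\tilde O(2^{a+J})$ states.

All searches succeed except with probability $3J(J+1)\zeta\le2^{-J}$. Lemma 1 gives $\mathcal L\le1$ for every price. On the success event, the active price has loss at most $8\cdot2^{-(b-1)}$ during Search$(b)$ in line 1. Its loss is at most $8\cdot2^{-a}$ during the last search and at most $8\cdot2^{-J}$ afterward. Hence, for every $n$,
$$\sum_{j\le n}\mathbb E\mathcal L(\bar\gamma_j)\le\sum_{b=1}^a\tilde O(2^{-b}4^b)+\tilde O(2^{-a}4^J)+9n2^{-J}=\tilde O(2^{2J-a})+9n2^{-J}.$$
Since $\Lambda(S_j)=2\Gamma_{\max}l_{\max}\mathcal L(\bar\gamma_j)$, Lemma 2 completes the proof. ∎

### C.4 Proof of Corollary 8

Both lower bounds follow from Theorem 3 and Lemma 2, measuring time in units of $l_{\min}$.

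For the upper bound, write the state count in Theorem 7 as at most $K'J^c2^{a+J}$, with $K'\ge1$. Put
$$m_0=\min\{m,T\},\qquad M=\frac{m_0}{K'\log_2^c(2m_0)}.$$
If $M<4$, then $m_0$ is bounded by a constant, and the $O(T)$ regret of a one-state policy suffices. Otherwise set
$$E=\min\{M,(MT)^{1/4}\},\qquad J=\lfloor\log_2E\rfloor,\qquad a=\lfloor\log_2(M/E)\rfloor.$$

Since $M\le T$, we have $\sqrt M\le E\le M$. Thus $J\ge1$ and $0\le a\le J$, and CPAF has at most $K'J^cM\le m$ states. Moreover,
$$2^{2J-a}\le2E^3/M\le2T/E,\qquad T2^{-J}\le2T/E.$$
By Theorem 7, the regret is $\tilde O(T/E)=\tilde O(\max\{T/M,\ T^{3/4}M^{-1/4}\})$. This is at most $\Phi(T,m)$ times a factor polylogarithmic in $m_0$.

For the long-run gap, take $a=0$ and the largest $J$ with $K'J^c2^J\le m$. If no such $J\ge1$ exists, then $m$ is bounded and any policy suffices. The resulting policy does not depend on $T$, and Theorem 7 gives $\limsup_{T\to\infty}R_T/T=O(2^{-J})=\tilde O(1/m)$. ∎
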